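\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\Zar}{\operatorname{Zar}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Lifting across shocks:\\ Which conservation laws have quadratic structure\\ for their weak solutions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lift \& Learn fits quadratic reduced models in variables that are derived with the chain rule, and the chain rule fails at a shock. We ask which hyperbolic conservation laws have a \emph{shock-exact} lifting, that is, one whose quadratic equations also hold across discontinuities. We prove that the shock speed must grow at most linearly along the complexified Hugoniot curves. For rational fluxes this condition is also sufficient near almost every state. We then classify four families. A shock-exact lifting exists for a scalar law exactly when the flux is quadratic, for a barotropic gas exactly when the pressure is rational, for a Mie--Gr\"uneisen material exactly when its coefficients are rational, and for a thermally perfect gas exactly when the specific heat is constant. With such a lifting, the operator inference residual of each reduced coordinate tends to zero as the basis grows. For the other members of these families, every lifting, with any finite number of auxiliary variables, leaves a residual on some set of weak shocks that no increase in basis size removes.
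\end{abstract}

\end{frontmatter}

\section{Introduction}
Quadratic reduced models are cheap to evaluate and can be fitted to data by linear least squares. The Lift \& Learn method of Qian, Kramer, Peherstorfer and Willcox~\cite{QKPW} brings these advantages to non-quadratic PDEs. It maps the state, point by point, to lifted variables in which the equations are quadratic, and then applies operator inference~\cite{PW}. One of its two test problems is the compressible Euler system, and the same approach is used for combustion~\cite{SKHW}. Solutions of the Euler equations generally develop shocks, however, and a nonlinear change of variables generally alters the jump conditions. In this paper we ask when a lifting can be chosen so that its quadratic structure survives shocks.

The existence theory of liftings concerns smooth solutions. Auxiliary variables reduce a wide class of nonlinear ODEs to quadratic form~\cite{Gu,BIPK}. Olivieri, Pogudin and Kramer~\cite{OPK} prove that every polynomial evolution PDE in one space dimension has a quadratization, and give an algorithm for polynomial and rational PDEs. These results require enough regularity for the chain rule, and the residual bound of~\cite{QKPW} likewise assumes a strong solution.

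Discontinuous solutions of equations in nonconservative form have a separate literature. Vol'pert~\cite{Volpert} defined products at a jump by averaging, and LeFloch~\cite{LeFloch} applied this product to hyperbolic systems. Dal Maso, LeFloch and Murat~\cite{DLM} allow an arbitrary path between the two states, and the path can be tailored to recover the physical jump conditions in primitive variables~\cite{PRP}. A quadratic model on a linear subspace has no such freedom. Roe's parameter vector~\cite{Roe} makes both the state and the flux of an ideal gas quadratic, but the resulting equations are implicit in the time derivative. Closest to our question is the observation that the specific volume, velocity and pressure of an ideal gas share one shock profile, found in the generalized function calculus of Colombeau and Le Roux~\cite{CL}; see also Salas and Iollo~\cite{SI}. In our terms, it says that the Euler lifting used in~\cite{BTD,QKPW} is shock-exact. We know of no earlier result that decides for which systems such variables exist.

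We allow any finite number of auxiliary variables, and we do not require them to be polynomial, algebraic or analytic functions of the state. We obtain:
\begin{enumerate}
\item a proof that the jump relation of a lifting decides whether operator inference is consistent on data with shocks (Theorem~\ref{thm:residual}),
\item a condition on the flux alone that is necessary for a shock-exact lifting, and locally sufficient when the flux is rational (Theorem~\ref{thm:criterion}), and
\item complete classifications for scalar laws and for three families of gas models (Theorems~\ref{thm:scalar} and~\ref{thm:gas}).
\end{enumerate}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:lifting} defines shock-exact liftings, gives a way to construct them, and treats the least-squares residual. Section~\ref{sec:theory} proves the existence criterion, and Section~\ref{sec:results} contains the classifications.

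\section{Conservation laws and operator inference}\label{sec:background}
Let $\cS\subset\R^{d_s}$ be open and connected, and consider
\begin{equation}\label{eq:law}
\partial_t s+\partial_x f(s)=0,\qquad s(x,t)\in\cS .
\end{equation}
Throughout, $f$ is real-analytic and $f'(s)$ has real eigenvalues $\lambda_1<\dots<\lambda_{d_s}$, with eigenvectors $r_i$. For two states $s_L,s_R$ and a function $g$ on $\cS$, write $g_L=g(s_L)$, $g_R=g(s_R)$, $\jump g=g_R-g_L$ and $\bar g=(g_L+g_R)/2$. Then
\begin{equation}\label{eq:leibniz}
\jump{g\psi}=\jump g\psi_R+g_L\jump\psi=\bar\psi\jump g+\bar g\jump\psi .
\end{equation}

A \emph{jump} is a triple $(s_L,s_R,\sigma)$ with $s_L\ne s_R$ that satisfies the Rankine--Hugoniot condition $\sigma\jump s=\jump f$. It is a \emph{Lax shock} if, for some $i$,
\[
\lambda_{i-1}(s_L)<\sigma<\lambda_i(s_L),\qquad \lambda_i(s_R)<\sigma<\lambda_{i+1}(s_R),
\]
where $\lambda_0=-\infty$ and $\lambda_{d_s+1}=\infty$. We use the following theorem of Lax~\cite{Lax}. For each $s_0$ and $i$ there is an analytic curve of jumps $(s_0,s(\tau),\sigma(\tau))$, for small $\tau\neq0$, with
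\begin{equation}\label{eq:lax}
s(0)=s_0,\quad s'(0)=r_i,\quad \sigma(0)=\lambda_i,\quad \sigma'(0)=\tfrac12\nabla\lambda_i\cdot r_i .
\end{equation}
If the field is \emph{genuinely nonlinear} at $s_0$, meaning $\nabla\lambda_i\cdot r_i\ne0$, then the small $\tau$ of one sign give Lax shocks. We call these a \emph{Lax arc} from $s_0$.

A \emph{lifting map} is an injective $C^1$ map $\cT:\cS\to\R^{d_w}$. We write $w=\cT(s)$ and denote the Jacobian of $\cT$ by $J$. In~\cite{QKPW} injectivity is guaranteed by the reverse lifting map.

A \emph{snapshot} is a piecewise $C^1$ function $s:[0,1]\to\cS$ whose finitely many discontinuities are jumps. Under~\eqref{eq:law}, the time derivative of the lifted snapshot is the measure
\[
\dot w=-J(s)f'(s)\,\partial_xs\,dx-\sum_{y}\sigma\jump w\,\delta_y ,
\]
where $y$ runs over the discontinuities. A \emph{training set} is a probability distribution of snapshots with values in a fixed compact subset of $\cS$ and uniformly bounded total variation. This covers both finite data sets and the limit of dense sampling. A \emph{basis} is an orthonormal sequence of continuous functions $\phi_i\in L^2((0,1);\R^{d_w})$ whose closed span contains almost every lifted snapshot.

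The reduced data are $\hat w_i=\langle\phi_i,w\rangle$ and $\hat w_i'=\int\phi_i\cdot\dot w$. Operator inference in dimension $r$ solves one least-squares problem for each $i\le r$, with residual
\begin{equation}\label{eq:residual}
R_i(r)=\min_{\hat Q}\ \mathbb E\,\bigl|\hat w_i'-\hat Q(\hat w_1,\dots,\hat w_r)\bigr|^2 ,
\end{equation}
where $\hat Q$ ranges over polynomials of degree at most two. As in~\cite{PW}, we use time derivatives of the projected true solution, without the re-projection step of~\cite{QKPW}. Thus $R_i(r)$ is the smallest defect that any quadratic reduced model, learned or intrusive, can have on the true solution.

\section{Shock-exact liftings: Quadratic structure for weak solutions}\label{sec:lifting}
Section~\ref{sec:def} gives the definitions and two examples. Section~\ref{sec:construct} reduces the construction of a lifting to a condition on one side of the jump. Section~\ref{sec:lsq} relates the definitions to~\eqref{eq:residual}.

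\subsection{Lifting the jump conditions}\label{sec:def}
Consider a quadratic system $\partial_tw+A(w)\partial_xw=0$, with $A$ affine in $w$. A linear filter applied to all components smears a discontinuity along the segment from $w_L$ to $w_R$, and the integral of $A(w)\,dw$ over that segment is $A(\bar w)\jump w$. This is Vol'pert's product, and it motivates our first definition.

\begin{definition}\label{def:exact}
A lifting map is \emph{shock-exact} if there is an affine map $A:\R^{d_w}\to\R^{d_w\times d_w}$ such that every jump satisfies
\begin{equation}\label{eq:exact}
\sigma\jump w=A(\bar w)\jump w .
\end{equation}
\end{definition}

Dividing~\eqref{eq:exact} by $\tau$ along the curves~\eqref{eq:lax} and letting $\tau\to0$ gives $\lambda_iJr_i=A(w)Jr_i$ for all $i$. Hence
\begin{equation}\label{eq:smooth}
J(s)f'(s)=A(\cT(s))J(s).
\end{equation}
So smooth solutions lift to solutions of $\partial_tw+A(w)\partial_xw=0$, as~\cite{QKPW} requires, and by~\eqref{eq:exact} the same equation holds across jumps. Our negative results exclude a much weaker property.

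\begin{definition}\label{def:obstructed}
A lifting map has a \emph{quadratic jump law} on a set $\cJ$ of jumps if there is a polynomial map $Q$ of degree at most two with $\sigma\jump w=Q(w_L,w_R)$ on $\cJ$. The system~\eqref{eq:law} is \emph{obstructed} if, for every nonempty open $\cO\subset\cS$, no lifting map on $\cO$ has a quadratic jump law on the Lax shocks with both states in $\cO$.
\end{definition}

The examples come from gas dynamics. Let $\rho>0$ be the density, $\zeta=1/\rho$ the specific volume, $u$ the velocity, $e$ the specific internal energy and $p=p(\zeta,e)$ the pressure. The Euler equations have
\[
s=(\rho,\ \rho u,\ E),\qquad f=(\rho u,\ \rho u^2+p,\ (E+p)u),\qquad E=\rho e+\tfrac12\rho u^2 .
\]
The barotropic equations keep the first two components, with $p=p(\zeta)$. At a jump the mass flux $m=\rho(u-\sigma)$ is the same on both sides, and the Rankine--Hugoniot conditions give
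\begin{equation}\label{eq:gasRH}
\begin{gathered}
\sigma=u_L-m\zeta_L=u_R-m\zeta_R,\\
m\jump\zeta=\jump u,\qquad m\jump u=-\jump p,\qquad m\jump e=-\bar p\jump u .
\end{gathered}
\end{equation}
The last equation is absent in the barotropic case. Since $\sigma=\bar u-m\bar\zeta$, for every pressure law we have
\begin{equation}\label{eq:uzeta}
\sigma\jump\zeta=\bar u\jump\zeta-\bar\zeta\jump u,\qquad \sigma\jump u=\bar u\jump u+\bar\zeta\jump p .
\end{equation}

\begin{example}
For an ideal gas, $p\zeta=(\gamma-1)e$. Then~\eqref{eq:leibniz} and~\eqref{eq:gasRH} give $m\bar\zeta\jump p=-\gamma\bar p\jump u$, so $\sigma\jump p=\bar u\jump p+\gamma\bar p\jump u$. Hence the lifting $w=(u,p,\zeta)$ of~\cite{QKPW} is shock-exact. This restates the observation of~\cite{CL,SI}.
\end{example}

\begin{example}
For shallow water, $p=\rho^2/2$. Smooth solutions obey a quadratic system in $(\rho,u)$, but this lifting is not shock-exact: it would require $\sigma\jump u=\bar u\jump u+\jump\rho$, whereas~\eqref{eq:uzeta} has $\bar\zeta\bar\rho\jump\rho$ as its last term, and $\bar\zeta\bar\rho>1$. The larger lifting $w=(\rho,\rho u,u,\zeta,p)$ is shock-exact. Its relations are~\eqref{eq:uzeta} and
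\[
\sigma\jump\rho=\jump{\rho u},\qquad
\sigma\jump{\rho u}=\bar u\jump{\rho u}+\overline{\rho u}\jump u+\jump p,\qquad
\sigma\jump p=\bar\rho\jump{\rho u}.
\]
\end{example}

\subsection{Constructing shock-exact liftings}\label{sec:construct}
For vector spaces $X,Y$ of functions on $\cS$, let $XY$ be the span of the products, and let $X^n$ be the $n$-fold product. Let $X\otimes Y$ be the span of the functions $g_L\psi_R$, with $g\in X$ and $\psi\in Y$, regarded as functions on the set of jumps. We write $1$ or $X^0$ for the space of constants.

For smooth solutions, the standard way to close a lifted system is to add all monomials up to some degree; see, e.g.,~\cite{BIPK}. Across jumps this device needs an additional hypothesis.

\begin{lemma}\label{lem:onesided}
Let $V$ be a finite-dimensional space of $C^1$ functions that contains the constants and separates the points of $\cS$, and let $\cC$ be the algebra it generates. Suppose that
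\begin{equation}\label{eq:onesided}
\sigma\jump g\in1\otimes V^2+\cC\otimes V\qquad\text{for all } g\in V .
\end{equation}
Then there is an $N$ such that any basis $1,w_1,\dots,w_{d_w}$ of $V^N$ gives a shock-exact lifting $w$.
\end{lemma}

\begin{proof}
Since $V$ is finite-dimensional, \eqref{eq:onesided} holds with $V^c$ in place of $\cC$ for some $c\ge1$. Exchanging $s_L$ and $s_R$ preserves the set of jumps, so also $\sigma\jump g\in V^2\otimes1+V\otimes V^c$. Put $N=2c$. For $g_1,\dots,g_N\in V$,
\[
\sigma\jump{g_1\cdots g_N}=\sum_{i=1}^N(g_1\cdots g_{i-1})_L\ \sigma\jump{g_i}\ (g_{i+1}\cdots g_N)_R .
\]
Use the first representation of $\sigma\jump{g_i}$ when $i\le c$ and the second when $i>c$. The $i$th term then lies in
\[
\begin{cases}
V^{i-1}\otimes V^{N-i+2}+V^{i-1+c}\otimes V^{N-i+1}, & i\le c,\\
V^{i+1}\otimes V^{N-i}+V^{i}\otimes V^{N-i+c}, & i>c .
\end{cases}
\]
All these spaces lie in $V^N\otimes V^N$, except $1\otimes V^{N+1}$ for $i=1$ and $V^{N+1}\otimes1$ for $i=N$. Since $V^{N+1}\subset(V^N)^2$, we get $\sigma\jump w=Q(w_L,w_R)$ with $\deg Q\le2$.

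The left side is odd under exchange of the states, so we may replace $Q$ by its odd part. A polynomial of degree at most two in $(\bar w,\jump w)$ that is odd in $\jump w$ has the form $A(\bar w)\jump w$ with $A$ affine.
\end{proof}

\subsection{The least-squares residual}\label{sec:lsq}

\begin{theorem}\label{thm:residual}
Let $\cT$ be a lifting map.
\begin{enumerate}
\item[(a)] If $\cT$ is shock-exact, then for every training set, every basis and every $i$, the residual $R_i(r)$ decreases to zero as $r$ grows.
\item[(b)] Suppose that $\cT$ has no quadratic jump law on a set $\cJ$ of jumps. Then there is a training set, made of finitely many jumps from $\cJ$ at uniformly distributed positions, with the following property. For every basis there are numbers $\eta_i\ge0$ with $\sum_i\eta_i=\infty$ such that $R_i(r)\ge\eta_i$ for all $r\ge i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $0<\varepsilon<1$, define a continuous polynomial of degree at most two on $L^2$ by
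\[
Q_\varepsilon(v)=-\int_0^{1-\varepsilon}\phi_i(x)\cdot A\Bigl(\frac{v(x)+v(x+\varepsilon)}2\Bigr)\frac{v(x+\varepsilon)-v(x)}{\varepsilon}\,dx .
\]
Let $w$ be a lifted snapshot and let $\varepsilon\to0$. The interval $(y-\varepsilon,y)$ before a discontinuity contributes $-\phi_i(y)\cdot A(\bar w)\jump w$ in the limit. The rest contributes $-\int\phi_i\cdot A(w)\partial_xw\,dx$ over the smooth pieces. By~\eqref{eq:exact} and~\eqref{eq:smooth}, $Q_\varepsilon(w)\to\hat w_i'$.

The integral of $|w(x+\varepsilon)-w(x)|/\varepsilon$ is at most the total variation of $w$, so $Q_\varepsilon(w)$ is bounded uniformly in $\varepsilon$ and $w$. By dominated convergence, $\mathbb E|Q_\varepsilon(w)-\hat w_i'|^2\to0$. For fixed $\varepsilon$, the polynomial $Q_\varepsilon(\sum_{j\le r}\hat w_j\phi_j)$ is a competitor in~\eqref{eq:residual} and converges boundedly to $Q_\varepsilon(w)$ as $r$ grows. This proves (a).

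(b) Each jump confines $Q$ to an affine subspace of a finite-dimensional space. Hence there are finitely many jumps in $\cJ$, indexed by $k=1,\dots,K$, on which no quadratic jump law holds. Let $M$ be the orthogonal projection of $\R^K$ whose kernel consists of the vectors $(Q(w_L^k,w_R^k))_{k}$, with $Q$ a scalar polynomial of degree at most two. Then the vectors
\[
v_k=\sum_{l}M_{kl}\,\sigma_l\jump w_l\in\R^{d_w}
\]
are not all zero.

Take the snapshot equal to $s_L^k$ on $[0,y)$ and $s_R^k$ on $[y,1]$, with $k$ and $y$ independent and uniform. For it, $\hat w_i'=-\phi_i(y)\cdot\sigma_k\jump w_k$. For fixed $y$, every $\hat w_j$ is a linear function of $(w_L^k,w_R^k)$ with coefficients independent of $k$. So $M$ annihilates the vector of the $K$ values of any competitor $\hat Q$. Applying $M$ to the vector of residuals and integrating in $y$ gives
\[
R_i(r)\ge\eta_i:=\frac1K\sum_k\int_0^1(\phi_i(y)\cdot v_k)^2\,dy .
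\]
Differences of snapshots show that the closed span of the basis contains $\jump w_l$ times the indicator of any interval. It therefore contains $v_k\chi$ for every scalar $\chi\in L^2(0,1)$. If $(\chi_j)$ is an orthonormal basis of $L^2(0,1)$ and $v_k\ne0$, then
\[
\sum_i\|\phi_i\cdot v_k\|^2=\sum_j\sum_i\langle\phi_i,v_k\chi_j\rangle^2=\sum_j|v_k|^2=\infty .\qedhere
\]
\end{proof}

The proper orthogonal decomposition (POD) modes of the training set in (b) are averages of step functions with bounded weights. They are therefore continuous and form a basis in our sense. For them the projection error tends to zero while the total residual $\sum_{i\le r}R_i(r)$ tends to infinity. Thus, for an obstructed system, no lifting extends the residual bound of~\cite[Theorem~1]{QKPW} to inviscid data with shocks. Part (a) is a statement about each coordinate. We make no claim there about the total, since $\dot w$ is not in $L^2$.

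\section{Hugoniot curve analysis}\label{sec:theory}
We now eliminate the unknown lifting map from Definition~\ref{def:exact}. Section~\ref{sec:complex} states the resulting condition on the flux, and Section~\ref{sec:criterion} proves its necessity and sufficiency.

\subsection{Complex Hugoniot curves}\label{sec:complex}
For $X\subset\CC^n$, the Zariski closure $\Zar X$ is the set of common complex zeros of the polynomials that vanish on $X$. We use the following standard facts~\cite{Mumford}.
\begin{itemize}
\item Call a set constructible if it is a finite union of sets defined by polynomial equations and inequations. Projections of constructible sets are constructible. The Zariski closure of a constructible set, in affine or projective space, equals its Euclidean closure.
\item If a rational map is defined on $X$ and sends it into $Y$, then it sends every point of $\Zar X$ at which it is defined into $\Zar Y$.
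\item The Zariski closure of an analytic arc is irreducible and does not change when the arc is shortened. This follows from the identity theorem.
\end{itemize}
A set $H$ of pairs $(\sigma,s)$ has \emph{linear growth} if there is a constant $C$ with
\begin{equation}\label{eq:growth}
|\sigma|\le C(1+|s|)\qquad\text{for all }(\sigma,s)\in\Zar H .
\end{equation}
The set $H$ will consist of jumps from a fixed left state. It may be a short real arc, but~\eqref{eq:growth} concerns all of its complex continuation.

\subsection{Theoretical results}\label{sec:criterion}
Necessity comes from moving the left state while the right state is held fixed.

\begin{lemma}\label{lem:necessary}
Let $\cJ$ be a relatively open set of jumps on which a lifting map has a quadratic jump law $Q$. Let $w_0=\cT(s_0)$ satisfy $Q(w_0,w_0)=0$. Then $H=\{(\sigma,s):(s_0,s,\sigma)\in\cJ\}$ has linear growth.
\end{lemma}

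\begin{proof}
The points of $H$ at which $\sigma$ is an eigenvalue of $f'(s_0)$ lie in finitely many hyperplanes $\sigma=\text{const}$, on which~\eqref{eq:growth} is trivial. Let $(\sigma,s)$ be any other point of $H$. By the implicit function theorem, for $\tilde\sigma$ near $\sigma$ there is a jump $(\ell(\tilde\sigma),s,\tilde\sigma)\in\cJ$, with $\ell$ smooth and $\ell(\sigma)=s_0$.

Put $\xi=\ell'(\sigma)$, $z=\cT(s)-w_0$ and $J=J(s_0)$. Injectivity of $\cT$, the jump law, and the derivatives in $\tilde\sigma$ of the Rankine--Hugoniot condition and of the jump law give
\begin{align}
z\ne0,\qquad\sigma z&=Q(w_0,w_0+z),\label{eq:n1}\\
s-s_0&=(\sigma I-f'(s_0))\,\xi,\label{eq:n2}\\
z&=\bigl(\sigma I+\partial_1Q(w_0,w_0+z)\bigr)J\xi .\label{eq:n3}
\end{align}
Here $\partial_1Q$ is the Jacobian in the first argument, and it is affine. The lifting map enters these relations only through the constants $w_0$ and $J$.

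Consider any \emph{complex} solution $(\sigma,s,\xi,z)$ of~\eqref{eq:n1}--\eqref{eq:n3}. Since $Q(w_0,w_0)=0$, \eqref{eq:n1} gives $|\sigma|\le C_1(1+|z|)$. Then~\eqref{eq:n3} gives $|z|\le C_2(1+|z|)|\xi|$. The constants $C_1,C_2>0$ do not depend on the solution. If $|\sigma|\ge2\max(C_1,\|f'(s_0)\|)$, the first bound gives $|z|\ge1$, the second gives $|\xi|\ge1/(2C_2)$, and~\eqref{eq:n2} gives
\[
|s-s_0|\ge\tfrac12|\sigma||\xi|\ge\frac{|\sigma|}{4C_2}.
\]
So $|\sigma|\le C(1+|s|)$ on the projection of the complex solution set to $(\sigma,s)$. That projection is constructible, so the inequality extends to its Zariski closure.
\end{proof}

For the converse, we first assume linear growth in an algebraic form.

\begin{lemma}\label{lem:sufficient}
Let $q$ be a polynomial without zeros on $\cS$, and suppose that the components of $f$ lie in $\cC=\R[s,1/q]$. Suppose that, for some $k\ge1$, all jumps satisfy
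\begin{equation}\label{eq:monic}
\sigma^k=\sum_{j<k}\ \sum_{|\mu|\le k-j}c_{j\mu}(s_L)\,\sigma^j\jump s^\mu,\qquad c_{j\mu}\in\cC .
\end{equation}
Then there is a shock-exact lifting with components in $\cC$.
\end{lemma}

\begin{proof}
Give the monomial $f^\alpha s^\beta$ the weight $2|\alpha|+|\beta|$. Let $P_n$ be the span of the monomials of weight at most $n$, and $P_n'$ the span of those that also have $|\alpha|<k$. Substitute $s_R=s_L+\jump s$ and $f_R=f_L+\sigma\jump s$. This shows that $\cC\otimes P_n$ is spanned, over $\cC\otimes1$, by the functions
\begin{equation}\label{eq:span}
\sigma^j\jump s^\mu,\qquad j\le|\mu|,\quad j+|\mu|\le n ,
\end{equation}
and $\cC\otimes P_n'$ by those with $j<k$. When $j\ge k$, applying~\eqref{eq:monic} lowers $j$ and preserves both inequalities in~\eqref{eq:span}. Hence
\begin{equation}\label{eq:reduce}
\cC\otimes P_n=\cC\otimes P_n' .
\end{equation}

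Next consider a space $G=\{\kappa/q^\nu:\deg\kappa\le d\}$ with $d\ge\deg q^\nu$. Every finite subset of $\cC$ lies in such a space. For $g=\kappa/q^\nu$ we have $\jump g=(\kappa_R-g_Lq_R^\nu)/q_R^\nu$. The numerator is a polynomial of degree at most $d$ in $s_R$ that vanishes at $s_R=s_L$. Expanding it about $s_L$ gives $\jump g\in\sum_i\jump{s_i}(\cC\otimes G)$, and so
\begin{equation}\label{eq:G}
\sigma\jump g\in\sum_i\jump{f_i}(\cC\otimes G)\subset\cC\otimes GP_2\qquad\text{for } g\in G.
\end{equation}
In particular $\sigma\jump g\in\cC\otimes\cC$ for every $g\in\cC$. We can therefore fix $G$ so large that it contains $1/q$ and all $s_i$ and $f_i$, and that $\sigma\jump f^\mu\in\cC\otimes G$ whenever $1\le|\mu|<k$.

Put $n=2k+1$ and $V=GP_n'$. This space generates $\cC$, and $\cC\otimes GP_n=\cC\otimes V$ by~\eqref{eq:reduce}. We verify~\eqref{eq:onesided} for the products $g\psi$, where $g\in G$ and $\psi$ is one of the monomials spanning $P_n'$.

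First let $\psi$ have weight at most $n-2$. Then $\jump\psi$ is a combination of functions $\sigma^j\jump s^\mu$ with $\mu\ne0$, $j<k$, $j\le|\mu|$ and $j+|\mu|\le n-2$. Multiplied by $\sigma$, such a function lies in $\cC\otimes P_{n-1}$ if $j<|\mu|$, and it equals $\sigma\jump f^\mu\in\cC\otimes G$ if $j=|\mu|$. With~\eqref{eq:G} we obtain
\begin{equation}\label{eq:low}
\sigma\jump{g\psi}=\psi_R\,\sigma\jump g+g_L\,\sigma\jump\psi\in\cC\otimes V .
\end{equation}

A monomial of weight $n-1$ or $n$ with $|\alpha|<k$ has $|\beta|\ge2$. So the remaining products have the form $s_is_j\chi$, where $\chi$ is one of the products in~\eqref{eq:low}. Since $\sigma\jump{s_is_j}=\jump{f_i}s_{j,R}+s_{i,L}\jump{f_j}$,
\[
\sigma\jump{s_is_j\chi}=(f_is_j\chi)_R-f_{i,L}(s_j\chi)_R+s_{i,L}\jump{f_j}\chi_R+(s_is_j)_L\,\sigma\jump\chi .
\]
The first term is in $1\otimes V^2$, because $f_i$ and $s_j\chi$ lie in $V$. The other terms are in $\cC\otimes GP_n=\cC\otimes V$. Lemma~\ref{lem:onesided} now applies.
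\end{proof}

Combining the two lemmas gives the criterion.

\begin{theorem}\label{thm:criterion}
Let $\cO\subset\cS$ be open. For $s_0\in\cO$, let $H(s_0)$ be the set of $(\sigma,s)$ such that $s\in\cO$ and $(s_0,s,\sigma)$ is a jump.
\begin{enumerate}
\item[(a)] If there is a shock-exact lifting on $\cO$, then every $H(s_0)$ has linear growth.
\item[(b)] If $f$ is rational and every $H(s_0)$ has linear growth, then almost every state in $\cO$ has a neighborhood on which there is a rational shock-exact lifting.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:necessary} with $Q=A(\bar w)\jump w$.

For (b), let $\mathbb F\subset\R$ be the countable field generated by the coefficients of $f$. Almost every $s_*\in\cO$ has coordinates that are algebraically independent over $\mathbb F$. Fix such a state, and a ball $B$ with rational center and radius such that $s_*\in B\subset\cO$.

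By~\eqref{eq:growth}, the projective closure of $\Zar H(s_*)$ misses the point at infinity of the $\sigma$-axis. Some homogeneous polynomial therefore vanishes on that closure and not at that point. After normalizing and taking real parts, we get a real polynomial in $(\sigma,s)$, of some total degree $k$ and containing $\sigma^k$ with coefficient one, that vanishes on all jumps from $s_*$ into $B$.

For fixed $k$, the existence of such a polynomial is a first-order statement with parameters in $\mathbb F(s_*)$. By the Tarski--Seidenberg principle~\cite{BCR}, it also holds in the real closure of $\mathbb F(s_*)$. So the coefficients can be taken algebraic over $\mathbb F(s_*)$. The product of the conjugates of this polynomial has the same properties, with a possibly larger $k$, and its coefficients lie in $\mathbb F(s_*)$. Replacing $s_*$ by a variable $s_L$ gives a relation of the form~\eqref{eq:monic} whose coefficients are rational functions over $\mathbb F$.

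Consider the set of $s_L\in B$ at which this relation is defined and holds for all jumps from $s_L$ into $B$. By quantifier elimination, it is described by the signs of finitely many nonzero polynomials over $\mathbb F$. It contains $s_*$, where none of them vanishes, so it contains a ball around $s_*$. Let $q$ be a common denominator over $\mathbb F$ of $f$ and the coefficients. Shrink the ball so that $q$ has no zeros on it, and apply Lemma~\ref{lem:sufficient} there.
\end{proof}

For a quadratic flux, $\sigma$ is an eigenvalue of $f'(\bar s)$, so linear growth is automatic. Theorem~\ref{thm:criterion} says that auxiliary variables cannot supply this property of quadratic fluxes. It also says that, locally, a rational flux needs nothing else.

\section{Results}\label{sec:results}
Section~\ref{sec:scalar} treats scalar laws and Section~\ref{sec:gas} treats gas dynamics. The obstruction proofs share two steps. The first is as follows. Suppose that some field is genuinely nonlinear at one state. By analyticity it is so on a dense open set. If the system is not obstructed, we can therefore take the set $\cO$ of Definition~\ref{def:obstructed} inside this set. Letting $\tau\to0$ along a Lax arc gives $Q(w_0,w_0)=0$, so Lemma~\ref{lem:necessary} shows that
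\begin{equation}\label{eq:arcs}
\text{the Lax arc of this field from each $s_0\in\cO$ has linear growth.}
\end{equation}
The second step is a test for rationality.

\begin{lemma}\label{lem:second}
Let $g$ be an analytic map from an interval to $\R^n$ that is not rational, and let $Z$ be the Zariski closure of its graph $\{(t,g(t))\}$. For all but finitely many $t_0$ in the interval, $Z$ contains a point $(t_0,g_*)$ with $g_*\ne g(t_0)$. This point is a limit of points of $Z$ with $t\ne t_0$.
\end{lemma}

\begin{proof}
The set $Z$ is irreducible. If $\dim Z\ge2$, every nonempty fiber of $t$ has positive dimension. If $Z$ is a curve, then $t$ has degree at least two on $Z$, since otherwise $g$ would be rational. All but finitely many fibers then have at least two points. In both cases $\{t\ne t_0\}$ is dense in $Z$.
\end{proof}

\subsection{Application to scalar conservation laws}\label{sec:scalar}
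For smooth solutions, every scalar law has the quadratic lifting $w=(s,f'(s))$, which satisfies $\partial_tw+w_2\partial_xw=0$. Once shocks are present, lifting gains nothing.

\begin{theorem}\label{thm:scalar}
A scalar conservation law has a shock-exact lifting if $f$ is a polynomial of degree at most two. Otherwise it is obstructed.
\end{theorem}

\begin{proof}
If $\deg f\le2$, take $w=s$. Suppose now that $f''\not\equiv0$ and that the law is not obstructed. Let $Z$ be the Zariski closure of the graph of $f$. On the Lax arc from $s_0$ we have $\sigma=(f(s)-f(s_0))/(s-s_0)$. So~\eqref{eq:arcs} gives, for each $s_0\in\cO$, a constant $C$ with
\[
|F-f(s_0)|\le C|s-s_0|(1+|s|)\qquad\text{for all }(s,F)\in Z\text{ with } s\ne s_0 .
\]
This excludes the second point of Lemma~\ref{lem:second}, so $f$ is rational. The same inequality shows that $f$ has no poles in $\CC$ and grows at most quadratically.
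\end{proof}

In particular, the cubic flux and the Buckley--Leverett flux are obstructed.

\subsection{Application to the Euler equations}\label{sec:gas}

\subsubsection{Equations of state and shock adiabats}
We consider three families, each with analytic coefficient functions:
\begin{itemize}
\item \emph{barotropic}: $p=b(\zeta)$, with no energy equation;
\item \emph{Mie--Gr\"uneisen}: $p=a(\zeta)e+b(\zeta)$;
\item \emph{thermally perfect}: $p\zeta=\theta(e)$, with $\theta>0$ and $\theta'>0$.
\end{itemize}
In the last family $\theta$ is proportional to the temperature, so it is affine exactly when the specific heat is constant. We assume that an acoustic field is genuinely nonlinear at some state. This is used only to prove obstructions.

Along an acoustic Lax arc from $s_0$, put $\delta=\jump\zeta$ and $\pi=\jump p$. Here $m\ne0$ and $\delta\ne0$, and~\eqref{eq:gasRH} gives
\begin{equation}\label{eq:adiabat}
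\pi=-m^2\delta,\qquad\jump u=m\delta,\qquad\jump e=-(p_0+\pi/2)\,\delta .
\end{equation}
The arc of points $(\delta,\pi)$ is the shock adiabat. Let $\Gamma\subset\CC^2$ be its Zariski closure.

\begin{lemma}\label{lem:adiabat}
If the Lax arc has linear growth, then $\Gamma$ contains no sequence with $\delta\ne0$, $\delta\to0$, $\pi\delta^3\to0$ and $|\pi|$ bounded away from zero.
\end{lemma}

\begin{proof}
Let $\tilde\Gamma$ be the Zariski closure of the arc of points $(\delta,m)$. The map $(\delta,m)\mapsto(\delta,m^2)$ is proper, so the image of $\tilde\Gamma$ is Zariski closed. Hence for each $(\delta,\pi)\in\Gamma$ with $\delta\ne0$ there is $(\delta,m)\in\tilde\Gamma$ with $m^2=-\pi/\delta$.

By~\eqref{eq:adiabat}, the speed $\sigma=u_0-m\zeta_0$ and the right state $s$ are rational functions of $(\delta,m)$. For $|\delta|\le\zeta_0/2$ they are defined, and $|s|\le C(1+|m\delta|^2)$. Linear growth then gives $|m|\le C(1+|\pi\delta|)$. Squaring and multiplying by $|\delta/\pi|$, we get $1\le C(|\delta/\pi|+|\pi\delta^3|)$, which such a sequence violates.
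\end{proof}

For a thermally perfect gas we must also identify $\Gamma$, because the Hugoniot relation could have components that do not contain the physical adiabat. Use the coordinates $\alpha=\zeta_R/\zeta_0$ and $\beta=p_R/p_0$ in the plane of $\Gamma$, and put $\theta_0=\theta(e_0)$. By~\eqref{eq:adiabat}, the right state has $(e,\theta)=\Phi(\alpha,\beta)$, where
\begin{equation}\label{eq:Phi}
\Phi(\alpha,\beta)=\bigl(e_0-\tfrac12\theta_0(\beta+1)(\alpha-1),\ \theta_0\alpha\beta\bigr).
\end{equation}

\begin{lemma}\label{lem:irreducible}
For a thermally perfect gas, let $Z$ be the Zariski closure of the graph of $\theta$. Let $\cO$ be a nonempty open set on which the acoustic field is genuinely nonlinear. Then $\Gamma=\Phi^{-1}(Z)$ for all $s_0\in\cO$ whose energy $e_0$ lies in a suitable interval of values attained on $\cO$.
\end{lemma}

\begin{proof}
Put $h=e+\theta/2$, and let $t$ be its value at $s_0$. Write the real graph as $\theta=\Theta(h)$, where $\Theta'>0$. Then~\eqref{eq:Phi} gives $\tfrac12\theta_0(\beta-\alpha)=h-t$ and
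\[
\bigl(\tfrac12\theta_0(\alpha+\beta)\bigr)^2=\Delta_t:=(h-t)^2+\Theta(t)\,\theta .
\]
Thus $\Phi^{-1}(Z)$ is the double cover of $Z$ obtained by adjoining $\sqrt{\Delta_t}$. It is irreducible unless $\Delta_t$ is the square of a rational function on $Z$. It contains $\Gamma$, and $\Phi(\Gamma)$ is dense in $Z$ because $e$ varies along the arc, so the two sets have equal dimension. It therefore suffices to show that $\Delta_t$ is not a square. This is clear if $Z=\CC^2$, so let $Z$ be a curve.

Suppose first that $1,h,h^2,\theta$ are linearly dependent on $Z$. Then $\theta$ and $\Delta_t$ are polynomials in $h$ of degree at most two. If $\Delta_t$ were a square, $\alpha-1$ and $\beta-1$ would be constant multiples of $h-t$ along the arc. Then $m^2=-\pi/\delta$ and $\sigma$ would be constant, contradicting $\sigma'(0)\ne0$ in~\eqref{eq:lax}.

Otherwise $(1:h:h^2:\theta)$ embeds $Z$ in projective $3$-space. The closure $X$ of the image lies in no plane, so it has degree at least three. The equation $\Delta_t=0$ defines a plane. Since $1,t,t^2,\Theta(t)$ are linearly independent analytic functions, any given point lies on this plane only for a discrete set of $t$.

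Only finitely many points of $X$ are singular, lie at infinity, have $\theta=0$, or meet some plane with multiplicity greater than three. (Smooth points of the last kind are zeros of a nonzero Wronskian.) On a suitable interval of $t$ the plane avoids all these points, and its intersections with $X$ move analytically with constant multiplicities. At a multiple intersection, differentiating $\Delta_t=0$ along this motion gives
\[
\partial_t\Delta_t=\Theta'(t)\theta-2(h-t)=0 .
\]
Together with $\Delta_t=0$ and $\theta\ne0$, this determines $\theta=-4\Theta(t)/\Theta'(t)^2$ and then $h$. So at most one intersection is multiple, and its multiplicity is at most three. The multiplicities add up to at least three, so one of them is odd. Hence $\Delta_t$ is not a square.
\end{proof}

\subsubsection{Classification}

\begin{theorem}\label{thm:gas}
There is a rational shock-exact lifting on all of $\cS$ for
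\begin{enumerate}
\item[(a)] a barotropic gas, if $b$ is rational;
\item[(b)] a Mie--Gr\"uneisen material, if $a$ and $b$ are rational;
\item[(c)] a thermally perfect gas, if $\theta$ is affine.
\end{enumerate}
Every other member of these three families is obstructed.
\end{theorem}

\begin{proof}
In the barotropic case we set $a=0$.

\emph{Existence.} Case (c) is contained in (b). Let $q(\zeta)$ be the least common denominator of $a$ and $b$. Let $U=\{\kappa(\zeta)/q(\zeta):\deg\kappa\le d\}$, with $d$ so large that $1,a,b\in U$. Put $W=U$ in case (a) and $W=U+eU$ in case (b), so that $p\in W$. Let
\[
V=W+\zeta W+uW ,
\]
and let $\cC$ be the algebra it generates. The space $V$ separates states.

For $g=\kappa/q\in U$, dividing $\kappa_Rq_L-\kappa_Lq_R$ by $\jump\zeta$ shows that $\jump g=\jump\zeta\,Dg$ with $Dg\in U\otimes U$. By~\eqref{eq:leibniz} and~\eqref{eq:gasRH}, every jump, including a contact discontinuity, satisfies
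\[
m\jump g=\jump u\,Dg,\qquad m\jump{ge}=\jump u\,(e_R\,Dg-g_L\bar p),
\]
where the second identity is needed only in case (b). So for $\psi\in W$ we have $m\jump\psi\in\jump u(\cC\otimes W)$, and therefore
\[
\sigma\jump\psi=u_L\jump\psi-\zeta_L\,m\jump\psi\in\cC\otimes V .
\]
From~\eqref{eq:gasRH} we also have $\sigma\jump\zeta=u_L\zeta_R-\zeta_Lu_R$ and $\sigma\jump u=u_R\jump u+\zeta_R\jump p$. Hence
\begin{align*}
\sigma\jump{\zeta\psi}&=u_L(\zeta\psi)_R-\zeta_L(u\psi)_R+\zeta_L\,\sigma\jump\psi,\\
\sigma\jump{u\psi}&=(u\cdot u\psi+p\cdot\zeta\psi)_R-u_L(u\psi)_R-p_L(\zeta\psi)_R+u_L\,\sigma\jump\psi .
\end{align*}
This is~\eqref{eq:onesided}, and Lemma~\ref{lem:onesided} gives the lifting.

\emph{Obstruction for (a) and (b).} Suppose that $(a,b)$ is not rational and that the system is not obstructed, so that~\eqref{eq:arcs} holds. Let $Z$ be the Zariski closure of the graph of $(a,b)$. By~\eqref{eq:adiabat}, the adiabat from $s_0$ is the image of an arc of this graph under the rational map
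\[
\delta=\zeta-\zeta_0,\qquad\pi=\frac{a\,(e_0-p_0\delta/2)+b}{1+a\delta/2}-p_0 .
\]
Choose $s_0\in\cO$ so that Lemma~\ref{lem:second} gives a second point $(\zeta_0,a_*,b_*)\in Z$. After changing $e_0$ slightly if necessary,
\[
\pi_*=(a_*-a(\zeta_0))\,e_0+b_*-b(\zeta_0)\ne0 .
\]
Points of $Z$ with $\zeta\ne\zeta_0$ that approach the second point map to a sequence in $\Gamma$ with $0\ne\delta\to0$ and $\pi\to\pi_*$. This contradicts Lemma~\ref{lem:adiabat}.

\emph{Obstruction for (c).} Suppose that $\theta$ is not affine and that~\eqref{eq:arcs} holds. Choose $s_0$ as in Lemma~\ref{lem:irreducible}, so that $\Gamma=\Phi^{-1}(Z)$.

If $\theta$ is not rational, Lemma~\ref{lem:second} lets us also arrange that $(e_0,\theta_*)\in Z$ with $\theta_*\ne\theta_0$. Then $(\alpha,\beta)=(1,\theta_*/\theta_0)$ is a point of $\Gamma$ with $\delta=0$ and $\pi\ne0$. Since $\Gamma$ is irreducible, it is a limit of points of $\Gamma$ with $\delta\ne0$. This contradicts Lemma~\ref{lem:adiabat}.

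If $\theta$ is rational, it has a pole in $\CC$ or is a polynomial of degree at least two. In either case $Z$ contains a sequence with $e\ne e_0$, $|\theta|\to\infty$ and $|e-e_0|=O(|\theta|^{1/2})$. By~\eqref{eq:Phi}, the preimages of its points are given by
\[
\theta_0\alpha^2+\bigl(2(e-e_0)+\theta-\theta_0\bigr)\alpha-\theta=0,\qquad\beta=\frac{\theta}{\theta_0\alpha}.
\]
Divided by $\theta$, this polynomial in $\alpha$ converges to $\alpha-1$, so one of its roots tends to $1$. For that root $|\pi|$ is of order $|\theta|$, and
\[
0\ne\delta=-\frac{2\zeta_0(e-e_0)}{\theta_0(\beta+1)}=O(|\theta|^{-1/2}).
\]
Thus $\pi\delta^3\to0$, which again contradicts Lemma~\ref{lem:adiabat}.
\end{proof}

Table~\ref{tab:gas} lists some consequences. The full Euler equations with $\gamma=7/5$ have a shock-exact lifting, while the isentropic equations with the same exponent have none. Any temperature dependence of the specific heat, such as the polynomial fits used in combustion, also destroys the property.

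\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
Family & Shock-exact lifting exists & Obstructed\\
\hline
Barotropic, $p=\rho^\gamma$ & $\gamma=1,2,3,\dots$ & noninteger $\gamma>0$\\
Mie--Gr\"uneisen & stiffened, Noble--Abel, & Jones--Wilkins--Lee\\
 & van der Waals (constant $c_v$) & \\
Thermally perfect & constant $c_v$ & nonconstant $c_v$
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:gas} for common equations of state. Here $c_v$ is the specific heat at constant volume.}\label{tab:gas}
\end{table}

The classification is the same in several space dimensions, where~\eqref{eq:exact} becomes $\sigma\jump w=\sum_jn_jA_j(\bar w)\jump w$ for a front with unit normal $n$. The obstructions already occur for planar flows. For existence take $V=W+\zeta W+\sum_ju_jW$. The identities for $\sigma\jump\psi$ and $\sigma\jump\zeta$ hold with $u\cdot n$ in place of $u$, and $\sigma\jump{u_j}=(u_R\cdot n)\jump{u_j}+\zeta_R\jump p\,n_j$. All of these are linear in $n$, and the proof of Lemma~\ref{lem:onesided} preserves this linearity.

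\section{Conclusions}
For smooth solutions, a quadratic lifting is available for a very wide class of equations. We have shown that for weak solutions its existence is a restrictive property of the flux, governed by the growth of the shock speed along complex Hugoniot curves. The ideal gas used to demonstrate Lift \& Learn has this property, and with further auxiliary variables so does every rational Mie--Gr\"uneisen material. Non-quadratic scalar laws and thermally perfect gases with variable specific heat do not, and for them no pointwise lifting makes quadratic operator inference consistent on shocks.

Our results concern residuals on inviscid data. They do not assert stability or convergence of reduced trajectories, and they do not exclude models that resolve a viscous or numerical shock layer. The liftings produced by Lemma~\ref{lem:onesided} can be large. It remains open how few variables suffice for a given equation of state, and what the classification is for pressure laws outside the three families treated here.

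\end{document}
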